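# ONLINE GUARANTEES FOR SPARSE RECOVERY WITHOUT THE IRRECOVERABLE ENERGY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A vector $x^*\in\mathbb R^N$, not necessarily sparse, is observed as $u=\Phi x^*+n$, where $n$ is white Gaussian noise. An algorithm returns a $K$-sparse estimate $\hat x$. Does its data error reveal the distance $\|\hat x-x^*\|$? The online bound of Giryes and Cevher controls this distance up to the irrecoverable energy of $x^*$. That term cannot be observed, and it may exceed the true error by a factor of order $\sqrt{N/K}$. We remove it. For every matrix with the restricted isometry property of order $4K$, with any condition number $\kappa$, the data error yields both upper and lower bounds on the recovery error. This holds for all but an exponentially small fraction of the sign patterns of any signal, or for any fixed signal once the column signs are randomized. Earlier embedding theorems need restricted isometry of order $K\log(N/K)$ for such a conclusion. Our distortion is $1+O(\sqrt{\kappa-1})$, and we prove that this order is optimal for every $\kappa$.

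***Index Terms**—* online guarantees, restricted isometry property, random signs, compressive sensing

## 1. INTRODUCTION

We consider the recovery of $x^*\in\mathbb R^N$ from

$$u=\Phi x^*+n, \tag{1}$$

where $\Phi\in\mathbb R^{M\times N}$ and $n\sim\mathcal N(0,\sigma^2I_M)$, with $\sigma$ known. Let $\Sigma_s$ be the set of vectors with at most $s$ nonzero entries. The matrix $\Phi$ has the restricted isometry property (RIP) of order $s$, with constants $0<\mu_s\le L_s$, if

$$\mu_s\|y\|^2\le\|\Phi y\|^2\le L_s\|y\|^2\qquad\text{for all } y\in\Sigma_s. \tag{2}$$

An online guarantee bounds the error of an estimate through its sparsity and its data error $f(\hat x)=\|u-\Phi\hat x\|^2$, regardless of how it was computed. The main result of Giryes and Cevher [1, Theorem 5] is of this type. It states that, for unit-norm columns, an output $\hat x\in\Sigma_K$ with $f(\hat x)-f(x^*)\le\epsilon^2$ satisfies

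$$\|\hat x-x^*\|\le\frac{\epsilon}{\sqrt{\mu_{2K}}}+\Delta+\frac{4\sigma\sqrt{(1+a)K\log N}}{\mu_{2K}} \tag{3}$$

with probability at least $1-(\sqrt{\pi(1+a)\log N}\,N^a)^{-1}$. Writing $x_K^*$ for the best $K$-term approximation of $x^*$, the irrecoverable energy is

$$\Delta=\|x^*-x^*_K\|+\sqrt{\frac{L_K}{\mu_{2K}}}\Big(\|x^*-x_K^*\|+\frac{\|x^*-x^*_K\|_1}{\sqrt K}\Big).$$

To evaluate (3), one must therefore already know how well $x^*$ can be approximated. Some such term is needed if the bound is to hold for every signal, since $x^*$ may lie in the null space of $\Phi$.

In this paper we show that the signals which need it are rare, for every RIP matrix. Throughout, we write

$$\mu=\mu_{4K},\qquad \kappa=L_{4K}/\mu_{4K},\qquad 
D=\begin{cases}1+60\sqrt{\kappa-1}&\text{if }\sqrt{\kappa-1}\le 1/120,\\ 18\sqrt\kappa&\text{otherwise,}\end{cases}$$

so that $D=1+O(\sqrt{\kappa-1})$ uniformly over $\kappa\ge1$. Fix the magnitudes of the entries of $x^*$ arbitrarily. For all but a fraction $3e^{-cK/\kappa^4}$ of its sign patterns, we prove that

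$$\|\hat x-x^*\|\le\frac{D}{\sqrt\mu}\Big(\epsilon+C\sigma\sqrt{K\log(eN/K)}\Big) \tag{4}$$

with high probability over the noise, where $c,C>0$ are absolute constants. No approximation error appears in (4). We also replace $\epsilon$ by an observed quantity and give a corresponding lower bound on the error.

Section 2 describes the sign model, reviews earlier work and treats the noise. Section 3 states the guarantees. Section 4 gives examples that measure the gain and establish sharpness, and Section 5 concludes. The main proofs are in Appendix A.

## 2. PRELIMINARIES

We assume RIP of order $4K\le N$ and do not require normalized columns. The signal is

$$x^*=\xi\circ v, \tag{5}$$

where $v\in\mathbb R^N$ is arbitrary, $\circ$ is the entrywise product, and $\xi$ is uniform on $\{\pm1\}^N$ and independent of $n$. By conditioning on the magnitudes, this covers signals with independent symmetric entries, such as the compressible signals simulated in [1].

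It also covers a *deterministic* signal $v$ measured by $\Phi\,\mathrm{diag}(\xi)$. In that case one applies our results to $\xi\circ\hat x$. Flipping column signs leaves the RIP constants unchanged.

Several parts of (3) have been improved elsewhere. The noise rate $\sigma\sqrt{K\log(eN/K)}$ is well known [3, 4], and we claim no novelty for it. For suitable random matrices, Cohen, Dahmen and DeVore [5] obtain error bounds with the $\ell_2$ tail in place of the $\ell_1$ tail. Refined tail terms for random sampling are given in [6]. These bounds still contain an unknown approximation error. Observable error bounds were obtained by Ward [7] from held-out measurements, and in [8, 9] for designs with independent random rows.

To use the data error itself, one needs $\Phi$ to preserve the distances from $x^*$ to all of $\Sigma_K$. For matrices with independent sub-Gaussian entries, this follows from the net argument of [10]. For general RIP matrices, the closest result is that of Krahmer and Ward [11, Theorem 3.1]. After sign randomization, a matrix with constants $1\pm\gamma/4$ at order $40\log(4p/\eta)$, where $\gamma<1$, preserves $p$ given squared norms within $1\pm\gamma$ with probability at least $1-\eta$.

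A net for our problem has $\log p\asymp K\log(eN/K)$, so that theorem requires RIP of this order. The chaining refinements [12, 13] likewise need RIP up to the squared Gaussian width of the set, which again has order $K\log(eN/K)$. Well-conditioned RIP of order $s$ forces $M\gtrsim s\log(eN/s)$ [14, Chapter 10]. Hence, as $N/K\to\infty$, these routes exclude every matrix with the optimal number $M\asymp K\log(eN/K)$ of rows. Our results apply to such matrices, and to arbitrary $\kappa$.

The noise is handled by a standard lemma (compare [3, 4]). For $t>0$, define

$$w_k=w_k(t)=\sigma\Big(\sqrt{k+1}+\sqrt{2k\log(2eN/k)+2t}\Big),\qquad q=\sigma\sqrt{2\sqrt{Mt}+2t}.$$

**Lemma 1.** *Fix $x^*$. With probability at least $1-e^{-t}$, for all $1\le k\le K$ and all $z\in\Sigma_k$, the number $P=\|\Phi(z-x^*)\|$ satisfies*

$$|f(z)-f(x^*)-P^2|\le 2w_kP. \tag{6}$$

*Moreover, $|f(x^*)-M\sigma^2|\le q^2$ with probability at least $1-2e^{-t}$.*

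*Proof.* The left side of (6) equals $2|\langle n,\Phi(z-x^*)\rangle|$. For a given support of size $k$, the vector $\Phi(z-x^*)$ lies in a fixed subspace of dimension at most $k+1$. By Gaussian concentration, the projection of $n$ onto this subspace has norm above $w_k$ with probability at most $e^{-t}(2eN/k)^{-k}$. Now sum over the at most $(eN/k)^k$ supports and over $k$. The last claim is the chi-square bound of [15, Lemma 1], applied to $f(x^*)=\|n\|^2$. $\square$

## 3. ONLINE GUARANTEES

We first give two embedding theorems that do not involve the noise. The first holds in mean square, for every $K$ and without an exceptional event. For a random vector $F$, write $\|F\|_E=(\mathbf E\|F\|^2)^{1/2}$.

**Theorem 2.** *Fix $v\in\mathbb R^N$ and $b\in\Sigma_{2K}$. Let $z\in\Sigma_K$ be any function of $\xi$ and of further randomness independent of $\xi$. Then $h=z-b-\xi\circ v$ satisfies*

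$$\frac{\sqrt\mu}{9\sqrt\kappa}\,\|h\|_E\le\|\Phi h\|_E\le9\sqrt{\kappa\mu}\,\|h\|_E .$$

The second holds for individual sign patterns. Set $c=1/(2\cdot40^4)$.

**Theorem 3.** *Under (5), with probability at least $1-3e^{-cK/\kappa^4}$,*

$$\frac{\sqrt\mu}{D}\,\|z-x^*\|\le\|\Phi(z-x^*)\|\le D\sqrt\mu\,\|z-x^*\|\qquad\text{for all }z\in\Sigma_K. \tag{7}$$

*If $\sqrt{\kappa-1}\le1/120$, the probability is at least $1-3e^{-K}$.*

Both are proved in Appendix A. On the event (7), every $\hat x\in\Sigma_K$ obeys $\|\hat x-x^*\|\le D(\sqrt{f(\hat x)}+\|n\|)/\sqrt\mu$, even when the noise is adversarial. For Gaussian noise we obtain our main result.

**Theorem 4.** *Assume (1), (5) and RIP of order $4K$, and let $t>0$. With probability at least $1-3e^{-t}-3e^{-cK/\kappa^4}$, the following hold for all $1\le k\le K$ and all $\hat x\in\Sigma_k$.*

*(a) If $f(\hat x)-f(x^*)\le\epsilon^2$ with $\epsilon\ge0$, then*

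$$\|\hat x-x^*\|\le\frac{D}{\sqrt\mu}(\epsilon+2w_k).$$

*(b) The observed number $r=\sqrt{\max\{f(\hat x)-M\sigma^2,0\}}$ satisfies*

$$\frac{r-w_k-q}{D\sqrt\mu}\le\|\hat x-x^*\|\le\frac{D}{\sqrt\mu}(r+2w_k+q).$$

*Proof.* Apply Lemma 1 conditionally on $\xi$, and intersect its events with (7). Let $P=\|\Phi(\hat x-x^*)\|$.

In (a), inequality (6) gives $P^2\le\epsilon^2+2w_kP$, so $P\le\epsilon+2w_k$. In (b), we have $f(\hat x)-f(x^*)\le r^2+q^2$, so $P\le r+q+2w_k$. Also $r^2\le P^2+2w_kP+q^2$, so $r\le P+w_k+q$. All the claims now follow from (7). $\square$

Here $K$ may be taken as large as the matrix allows, since the noise term depends only on the sparsity $k$ of the output. If $\hat x$ is not sparse, apply the upper bounds to $\hat x_K$ and add the observed quantity $\|\hat x-\hat x_K\|$.

The next version is informative for small $K$ as well.

**Theorem 5.** *Under the same assumptions, let an algorithm return $\hat x\in\Sigma_K$ with $\mathbf Ef(\hat x)\le M\sigma^2+\epsilon^2$. Then*

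$$\|\hat x-x^*\|_E\le9\sqrt{\kappa/\mu}\,\big(\epsilon+2w_K(1)\big).$$

*Proof.* Let $W$ be the least number that can replace $w_K$ in (6) for all $z\in\Sigma_K$. By Lemma 1, $W$ is stochastically dominated by $w_K(T)$, where $T$ is a standard exponential variable. Minkowski's inequality gives $\|W\|_E\le w_K(1)$.

Take expectations in $P^2\le f(\hat x)-f(x^*)+2WP$ and use Cauchy–Schwarz. This yields $\|P\|_E\le\epsilon+2w_K(1)$. Theorem 2 with $b=0$ finishes the proof. $\square$

Giryes and Cevher observed numerically that their bound predicts a good sparsity level when the signal distribution is known. Combining (7) with a penalized criterion in the style of [3] gives a selection guarantee that needs no knowledge of the signal's decay.

**Corollary 6.** *Given finitely many outputs $\hat x_j\in\Sigma_{k_j}$ with $1\le k_j\le K$, let $\hat\jmath$ minimize $f(\hat x_j)+2w_{k_j}^2$. On the event of Theorem 4,*

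$$\|\hat x_{\hat\jmath}-x^*\|\le\min_j\Big\{\sqrt2\,D^2\|\hat x_j-x^*\|+\frac{2Dw_{k_j}}{\sqrt\mu}\Big\}.$$

*Proof.* Let $P_j=\|\Phi(\hat x_j-x^*)\|$. By (6),

$$P_j^2/2\le f(\hat x_j)-f(x^*)+2w_{k_j}^2\le(P_j+\sqrt2\,w_{k_j})^2 .$$

Hence $P_{\hat\jmath}\le\sqrt2P_j+2w_{k_j}$ for every $j$. Apply both sides of (7). $\square$

The order $2K$ used in [1] suffices for all these results when its constants are $1\pm\gamma$ with $\gamma<1/4$. Indeed, the constants $1\pm4\gamma$ are then valid at order $4K$ [2, Corollary 3.4].

## 4. EXAMPLES

All the examples are noiseless, so we may take $\epsilon=\|\Phi(\hat x-x^*)\|$.

**Flat tail example.** Let $v$ have $K$ large entries and $N-K$ equal small entries of total norm $\tau$. The output $\hat x=x_K^*$ has error $\tau$. The right side of (3) is at least $\tau\sqrt{(N-K)/K}$. On the event (7), the upper bound in Theorem 4 is at most $D^2\tau$, and it is computed without knowing $\tau$.

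**Exceptional signs example.** Given $\kappa>1$, let $m=\lceil4K\kappa/(\kappa-1)\rceil$. Let $\Phi\in\mathbb R^{(m-1)\times m}$ have orthonormal rows that are orthogonal to the all-ones vector $v$. Then $\|\Phi y\|^2=\|y\|^2-(\sum_iy_i)^2/m$. Thus $1-4K/m$ and $1$ are RIP constants of order $4K$, with ratio at most $\kappa$.

Nevertheless, $\Phi x^*=0$ with probability $2^{1-m}$, and then (7) fails at $z=0$ for every finite $D$. For fixed $\kappa>1$, the failure probability $e^{-\Theta(K)}$ is therefore optimal.

**Sharp distortion example.** For every $K$ and every $\kappa>1$, the factor $D$ cannot be replaced by anything smaller than $1+\sqrt{\kappa-1}/5$.

Let $\alpha=\sqrt{(\kappa-1)/5}$. Let $\Psi$ be the matrix whose columns are $K$ copies of $\zeta/\sqrt{mK}$ for each $\zeta\in\{\pm1\}^m$, and set

$$\Phi(y,y')=(y+\alpha\Psi y',\ y').$$

For $(y,y')\in\Sigma_{4K}$, we have

$$\|\Psi y'\|\le\frac{\|y'\|_1}{\sqrt K}\le2\|y'\|,\qquad |\langle y,\Psi y'\rangle|\le\frac{\|y\|_1\|y'\|_1}{\sqrt{mK}}\le4\sqrt{K/m}\,\|y\|\|y'\|.$$

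So $\mu=1-4\alpha\sqrt{K/m}$ and $L_{4K}=1+4\alpha^2+4\alpha\sqrt{K/m}$ are valid constants for large $m$, and their ratio is then at most $\kappa$.

Take $x^*=(\xi/\sqrt m,0)$, and let $\lambda>0$ solve $\lambda^2+\alpha\lambda=1$. Let $z$ equal $\lambda/\sqrt K$ on the $K$ coordinates labelled by $\xi$, and zero elsewhere. For *every* $\xi$,

$$\|z-x^*\|^2=1+\lambda^2,\qquad\|\Phi(z-x^*)\|^2=(1-\alpha\lambda)^2+\lambda^2=\lambda^2(1+\lambda^2).$$

Any valid factor is thus at least $\sqrt\mu/\lambda\ge\sqrt\mu(1+\alpha/2)$. For large $m$, this exceeds $1+\sqrt{\kappa-1}/5$. A direct sum with a large matrix from the previous example makes $M<N$ without changing the constants.

In particular, the linear dependence on the isometry constant in [11] is false at order $4K$.

**Order $2K$ example.** RIP of order $2K$ with unrestricted constants does not suffice. Start with $K+1$ coordinates. For each $\zeta\in\{\pm1\}^{K+1}$ with $\zeta_1=1$, add a group $G_\zeta$ of $K$ new coordinates. Choose $\Phi$ whose null space is spanned by the vectors $(\zeta,-\mathbf 1_{G_\zeta})$.

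A null vector that uses one group has $2K+1$ nonzero entries. One that uses two groups has at least $2K+1$, because the two patterns are not parallel. One that uses more has at least $3K$. Hence $\mu_{2K}>0$. Yet every $x^*=(\xi,0)$ has the same measurements as a different, $K$-sparse vector.

## 5. CONCLUSIONS

With random signs and RIP of order $4K$, the data error of any $K$-sparse estimate determines its recovery error, up to the noise terms and a distortion of optimal order. No assumption on the decay of the signal is needed.

Our numerical constants are not optimized. In particular, $c$ is small, so outside the nearly isometric case the probability in Theorem 4 is useful only for large $K$. Theorem 5 has no such restriction. For exactly $K$-sparse signals, (3) retains the smaller coefficient of $\epsilon$. We leave open the best dependence on $\kappa$ in the failure probability, and the least sufficient RIP order between $2K+1$ and $4K$.

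## A. PROOF OF THEOREMS 2 AND 3

The proofs avoid a union bound over supports, which would cost the factor $\log(N/K)$. Instead, we view the sparse vector as a function of the signs. If it fits the measurements well, RIP forces it to be nearly affine. A sparse, nearly affine function must in turn be concentrated on a fixed small set of coordinates.

The four-point test below is related to the linearity and direct-sum tests of [16, 17]. The coupling follows Marton's transportation method [18]. The block decomposition and the chaos estimate follow [11].

Rescale $\Phi$ so that $\mu=1$. Expand functions on the cube as $F=\sum_S\widehat F(S)\chi_S$, where $\chi_S(\xi)=\prod_{j\in S}\xi_j$. If a real function $\varphi$ is nonzero with probability $p$, then

$$\sum_{|S|\le1}\widehat\varphi(S)^2\le\sqrt{3p}\;\mathbf E\varphi^2,\qquad\sum_S3^{-|S|}\widehat\varphi(S)^2\le\sqrt p\;\mathbf E\varphi^2. \tag{8}$$

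For the first inequality, let $\ell$ be the affine part of $\varphi$. Combine Khintchine's bound $\mathbf E\ell^4\le3(\mathbf E\ell^2)^2$ with Hölder's inequality

$$\mathbf E\ell^2=\mathbf E\varphi\ell\le(\mathbf E\varphi^2)^{1/2}(\mathbf E\ell^4)^{1/4}p^{1/4}.$$

For the second, $(4/3,2)$-hypercontractivity [19, Chapter 9] bounds the sum by $(\mathbf E|\varphi|^{4/3})^{3/2}$, and Hölder's inequality applies again.

### A.1. Proof of Theorem 2

It suffices to prove the squared inequalities conditionally on the additional randomness, so we assume that $z=z(\xi)$.

**Step 1: the nonlinear part.** Take independent uniform sign vectors $\xi^0,\xi^1$ and an independent uniform subset $J$ of the coordinates. Let $\xi^{ij}$ agree with $\xi^i$ on $J$ and with $\xi^j$ elsewhere. Define

$$\Box F=F(\xi^{00})-F(\xi^{01})-F(\xi^{10})+F(\xi^{11}).$$

For fixed $J$,

$$\Box\chi_S=\big(\chi_{S\cap J}(\xi^0)-\chi_{S\cap J}(\xi^1)\big)\big(\chi_{S\setminus J}(\xi^0)-\chi_{S\setminus J}(\xi^1)\big).$$

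These functions are mutually orthogonal. Each has mean square $4$ if $S$ meets both $J$ and its complement, and vanishes otherwise. Averaging over $J$ gives

$$\|\Box F\|_E^2=4\sum_{|S|\ge2}(1-2^{1-|S|})\|\widehat F(S)\|^2 .$$

The signal $b+\xi\circ v$ is affine in $\xi$, so $\Box h=\Box z\in\Sigma_{4K}$. Put $R^2=\sum_{|S|\ge2}\|\widehat z(S)\|^2$. By RIP,

$$2R^2\le\|\Box h\|_E^2\le\|\Box\Phi h\|_E^2\le4\|\Phi h\|_E^2. \tag{9}$$

Parseval's identity also gives $R\le\|h\|_E$.

**Step 2: rarely used coordinates.** Let $p_i=\mathbf P(z_i\ne0)$ and $I=\{i:p_i>1/4\}$. Since $\sum_ip_i\le K$, we have $|I|\le4K-1$.

Let $y$ be the restriction of $z$ to the complement of $I$. By (8), the affine part of each $y_i$ carries at most a fraction $\sqrt3/2$ of its mean square. Thus $(1-\sqrt3/2)\|y\|_E^2\le R^2$, and so $\|y\|_E^2\le8R^2$.

The odd part $y_o(\xi)=(y(\xi)-y(-\xi))/2$ is $2K$-sparse. By Step 1,

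$$\|y_o\|_E\le\|y\|_E\le4\min\{\|h\|_E,\|\Phi h\|_E\}. \tag{10}$$

**Step 3: the remainder.** Put $g=h-y_o$. Its even part is $(z(\xi)+z(-\xi))/2-b$, which is $4K$-sparse at every $\xi$. Its odd part is the odd part of $z_I$, minus $\xi\circ v$. Each Fourier coefficient of this odd part is supported on $I$ and at most one more coordinate, so it is $4K$-sparse.

Apply RIP pointwise to the even part and coefficientwise to the odd part. Even and odd functions are orthogonal, also after multiplication by $\Phi$. Therefore

$$\|g\|_E\le\|\Phi g\|_E\le\sqrt\kappa\,\|g\|_E .$$

Together with (10), this gives

$$\|h\|_E\le\|\Phi g\|_E+\|y_o\|_E\le\|\Phi h\|_E+(1+\sqrt\kappa)\|y_o\|_E\le9\sqrt\kappa\,\|\Phi h\|_E,$$

$$\|\Phi h\|_E\le\sqrt\kappa\,(\|g\|_E+\|y_o\|_E)\le\sqrt\kappa\,(\|h\|_E+2\|y_o\|_E)\le9\sqrt\kappa\,\|h\|_E.\qquad\square$$

### A.2. Proof of Theorem 3 with the factor $18\sqrt\kappa$

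Order the coordinates by decreasing $|v_j|$, and split them into consecutive blocks $T_1,T_2,\dots$ of size $K$, the last possibly smaller. Put $\tau=\|v-v_{T_1}\|$ and $v'=v-v_{T_1\cup T_2}$. For every sign pattern and every $z\in\Sigma_K$,

$$\|z-x^*\|\ge\tau\ge\|v'\|. \tag{11}$$

If $\tau=0$, then (7) follows directly from RIP, so assume $\tau>0$.

We have $\|v_{T_l}\|_\infty^2\le\|v_{T_{l-1}}\|^2/K$ for $l\ge2$. Summing and using Cauchy–Schwarz, we get, for every $\beta$,

$$\sum_{l\ge3}\|v_{T_l}\|_\infty^2\le\frac{\tau^2}K,\qquad\sum_{l\ge3}\|(v\circ\beta)_{T_l}\|\le\frac{\tau\|\beta\|}{\sqrt K}. \tag{12}$$

Also $\tau^2\ge K\|v'\|_\infty^2+\|v'\|^2$, so

$$\Big(\sum_j(v'_j)^4\Big)^{1/2}\le\|v'\|_\infty\|v'\|\le\frac{\tau^2}{2\sqrt K}. \tag{13}$$

Condition on the first $2K$ signs, and let $\xi$ now denote the remaining ones. The signal is $x(\xi)=b+\xi\circ v'$, with $b\in\Sigma_{2K}$ fixed. Set $\theta=1/(40\kappa)$ and $s=K\theta^4/2=cK/\kappa^4$.

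Fix one of the two inequalities in (7), with $18\sqrt\kappa$ in place of $D$. Let $B$ be the set of patterns for which it fails, and suppose that $\mathbf P(B)\ge e^{-s}$. We will derive a contradiction.

**Step 1: a coupling.** Let $\zeta$ be uniform on $B$, and let $\beta_j=\mathbf E[\zeta_j\mid\zeta_i,\ i<j]$. The relative entropy of $\zeta$ with respect to the uniform law is at most $s$. The chain rule and Pinsker's inequality give $\mathbf E\|\beta\|^2\le2s$.

Generate $\zeta$ coordinate by coordinate from a uniform $\xi$ and independent variables $\omega_j$, uniform on $[0,1]$. Set $\zeta_j=\operatorname{sign}\beta_j$ if $\omega_j<|\beta_j|$, and $\zeta_j=\xi_j$ otherwise. This produces the correct conditional means, and hence the correct law.

Given the past, $d_j=\zeta_j-\xi_j$ has mean $\beta_j$ and second moment $2|\beta_j|$. By (13) and Cauchy–Schwarz,

$$\|v'\circ d\|_E^2=2\sum_j(v'_j)^2\,\mathbf E|\beta_j|\le\tau^2\sqrt{2s/K}=\theta^2\tau^2. \tag{14}$$

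The martingale differences $d_j-\beta_j$ are orthogonal, and the columns of $\Phi$ have norm at most $\sqrt\kappa$. Thus $\|\Phi(v'\circ(d-\beta))\|_E\le\sqrt\kappa\,\theta\tau$. By (12) and RIP on each block, $\|\Phi(v'\circ\beta)\|_E\le\sqrt\kappa\,\theta^2\tau$. Hence

$$\|\Phi(v'\circ d)\|_E\le2\sqrt\kappa\,\theta\tau. \tag{15}$$

**Step 2: the contradiction.** For each $\zeta\in B$, choose a violating vector $z(\zeta)\in\Sigma_K$. Put

$$h'=z(\zeta)-x(\zeta),\qquad h=z(\zeta)-x(\xi)=h'+v'\circ d,\qquad A=\|h'\|_E .$$

By (11), $A\ge\tau>0$. Theorem 2 applies to $h$, because $z(\zeta)$ is a function of $\xi$ and $\omega$.

If the lower inequality in (7) fails on $B$, then $\|\Phi h'\|_E\le A/(18\sqrt\kappa)$. By (14) and (15),

$$(1-\theta)A\le\|h\|_E\le9\sqrt\kappa\,\|\Phi h\|_E\le(\tfrac12+18\kappa\theta)A .$$

This is impossible, since $\theta+18\kappa\theta\le19/40$.

If the upper inequality fails on $B$, then

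$$18\sqrt\kappa\,A\le\|\Phi h'\|_E\le9\sqrt\kappa\,(1+\theta)A+2\sqrt\kappa\,\theta A,$$

which is impossible as well.

Each inequality therefore fails with conditional probability less than $e^{-s}$. Averaging over the first $2K$ signs bounds the total failure probability by $2e^{-cK/\kappa^4}$. $\square$

### A.3. Proof of Theorem 3 in the nearly isometric case

Let $\delta=\kappa-1$, with $\sqrt\delta\le1/120$, and put $Q=\Phi^T\Phi-I_N$. Every principal submatrix of $Q$ of size at most $4K$ has operator norm at most $\delta$. If $\delta=0$, then $Q=0$ and there is nothing to prove, so assume $\delta>0$.

Keep $v'$ and $\tau$ from A.2. Set $x'=\xi\circ v'$ and

$$Z(\xi)=\max\{y^TQx':\ y\in\Sigma_K,\ \|y\|=1\}.$$

**Step 1: the mean of $Z$.** Choose a maximizer $y(\xi)$, and let $p_i=\mathbf P(y_i\ne0)$. Write $y=y'+y''$, where $y'$ keeps the coordinates with $p_i>\delta^2$.

For each $j$, we have $\sum_ip_iQ_{ij}^2=\mathbf E\sum_{i\in\operatorname{supp}y}Q_{ij}^2\le\delta^2$. By Cauchy–Schwarz and (8),

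$$
\begin{aligned}
\mathbf E\,y'^TQx'&=\sum_{i:\,p_i>\delta^2}\sum_jv'_jQ_{ij}\,\widehat{y_i}(\{j\})\\
&\le\Big(\sum_{i,j}(v'_j)^2p_iQ_{ij}^2\Big)^{1/2}\Big(\sum_{i:\,p_i>\delta^2}\sqrt{3/p_i}\;\mathbf Ey_i^2\Big)^{1/2}\le3^{1/4}\sqrt\delta\,\tau .
\end{aligned}
$$

For the other part, put $Y_j=\widehat{y''}(\{j\})$. By (8), $\sum_j\|Y_j\|^2\le\sqrt3\,\delta$.

Let $\tilde\xi$ be obtained from $\xi$ by flipping each sign independently with probability $1/3$. Every $F$ satisfies $\mathbf E\langle F(\xi),F(\tilde\xi)\rangle=\sum_S3^{-|S|}\|\widehat F(S)\|^2$. The vectors $y''(\xi)$ and $y''(\tilde\xi)$ are $K$-sparse and have norm at most one. Therefore

$$\frac13\sum_j\|\Phi Y_j\|^2\le\mathbf E\langle\Phi y''(\xi),\Phi y''(\tilde\xi)\rangle\le\mathbf E\langle y''(\xi),y''(\tilde\xi)\rangle+\delta\le2\delta,$$

where the last step uses the second part of (8). With $e_j$ denoting the coordinate vectors, it follows that

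$$\mathbf E\,y''^TQx'=\sum_jv'_j\big(\langle\Phi Y_j,\Phi e_j\rangle-\langle Y_j,e_j\rangle\big)\le(\sqrt{6\kappa}+3^{1/4})\sqrt\delta\,\tau .$$

Adding the two parts gives $\mathbf EZ\le7\sqrt\delta\,\tau$.

**Step 2: concentration.** As a function on $\mathbb R^N$, $Z$ is convex. By (12), it is Lipschitz with constant $\Lambda=\delta\tau/\sqrt K$. A convex $\Lambda$-Lipschitz function of independent signs exceeds its mean by $\rho$ with probability at most $e^{-\rho^2/(8\Lambda^2)}$ [20, Theorem 6.10]. Taking $\rho=\sqrt\delta\,\tau$ shows that

$$Z\le8\sqrt\delta\,\tau \tag{16}$$

except with probability $e^{-K/(8\delta)}\le e^{-K}$.

Next consider $\mathrm{diag}(v')\,Q\,\mathrm{diag}(v')$. By (12), its operator norm is at most $\delta\tau^2/K$. Its trace is at most $\delta\tau^2$ in absolute value. Its off-diagonal part $X$ satisfies

$$\|X\|_{\rm op}\le\frac{2\delta\tau^2}K,\qquad\|X\|_F^2\le\sum_j(v'_j)^2\sum_{l\ge3}\|v_{T_l}\|_\infty^2\,\delta^2\le\frac{\delta^2\tau^4}K .$$

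The Hanson–Wright inequality, in the form of [11, Proposition 5.2], states that

$$\mathbf P(|\xi^TX\xi|>\rho)\le2\exp\Big(-\frac1{64}\min\Big\{\frac{96\rho}{65\|X\|_{\rm op}},\frac{\rho^2}{\|X\|_F^2}\Big\}\Big).$$

With $\rho=\sqrt\delta\,\tau^2$, the right side is at most $2e^{-K}$. Outside this event,

$$|x'^TQx'|\le(\delta+\sqrt\delta)\tau^2. \tag{17}$$

**Step 3: all sparse vectors at once.** Assume (16) and (17), and let $z\in\Sigma_K$. Write $h=z-x^*=g-x'$, where $g=z-x^*_{T_1\cup T_2}\in\Sigma_{3K}$. By (11), $\tau\le\|h\|$ and $\|g\|\le2\|h\|$.

Splitting $g$ into three disjoint $K$-sparse pieces gives $|g^TQx'|\le\sqrt3\,Z\|g\|$. Hence

$$\big|\|\Phi h\|^2-\|h\|^2\big|\le\delta\|g\|^2+2\sqrt3\,Z\|g\|+(\delta+\sqrt\delta)\tau^2\le60\sqrt\delta\,\|h\|^2 .$$

For $\gamma=60\sqrt\delta\le1/2$, both $\sqrt{1+\gamma}$ and $1/\sqrt{1-\gamma}$ are at most $1+\gamma=D$. This proves (7) with probability at least $1-3e^{-K}$. $\square$

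## B. REFERENCES

[1] R. Giryes and V. Cevher, "Online performance guarantees for sparse recovery," in *ICASSP*, 2011.

[2] D. Needell and J. A. Tropp, "CoSaMP: Iterative signal recovery from incomplete and inaccurate samples," *Appl. Comput. Harmon. Anal.*, vol. 26, 2009.

[3] L. Birgé and P. Massart, "Gaussian model selection," *J. Eur. Math. Soc.*, vol. 3, 2001.

[4] G. Raskutti, M. J. Wainwright, and B. Yu, "Minimax rates of estimation for high-dimensional linear regression over $\ell_q$-balls," *IEEE Trans. Inf. Theory*, vol. 57, 2011.

[5] A. Cohen, W. Dahmen, and R. DeVore, "Compressed sensing and best $k$-term approximation," *J. Amer. Math. Soc.*, vol. 22, 2009.

[6] B. Adcock, S. Brugiapaglia, and A. Gupta, "The devil in the (de)tails: an improved recovery guarantee for sparse approximation," arXiv:2606.26459, 2026.

[7] R. Ward, "Compressed sensing with cross validation," *IEEE Trans. Inf. Theory*, vol. 55, 2009.

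[8] R. Nickl and S. van de Geer, "Confidence sets in sparse regression," *Ann. Statist.*, vol. 41, 2013.

[9] T. T. Cai and Z. Guo, "Accuracy assessment for high-dimensional linear regression," *Ann. Statist.*, vol. 46, 2018.

[10] R. Baraniuk, M. Davenport, R. DeVore, and M. Wakin, "A simple proof of the restricted isometry property for random matrices," *Constr. Approx.*, vol. 28, 2008.

[11] F. Krahmer and R. Ward, "New and improved Johnson–Lindenstrauss embeddings via the restricted isometry property," *SIAM J. Math. Anal.*, vol. 43, 2011; arXiv:1009.0744.

[12] S. Oymak, B. Recht, and M. Soltanolkotabi, "Isometric sketching of any set via the restricted isometry property," *Inf. Inference*, vol. 7, 2018.

[13] S. Mendelson, "Column randomization and almost-isometric embeddings," arXiv:2103.05237, 2021.

[14] S. Foucart and H. Rauhut, *A Mathematical Introduction to Compressive Sensing*, Birkhäuser, 2013.

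[15] B. Laurent and P. Massart, "Adaptive estimation of a quadratic functional by model selection," *Ann. Statist.*, vol. 28, 2000.

[16] M. Blum, M. Luby, and R. Rubinfeld, "Self-testing/correcting with applications to numerical problems," *J. Comput. Syst. Sci.*, vol. 47, 1993.

[17] I. Dinur and K. Golubev, "Direct sum testing: The general case," in *APPROX/RANDOM*, 2019.

[18] K. Marton, "A measure concentration inequality for contracting Markov chains," *Geom. Funct. Anal.*, vol. 6, 1996.

[19] R. O'Donnell, *Analysis of Boolean Functions*, Cambridge University Press, 2014.

[20] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities: A Nonasymptotic Theory of Independence*, Oxford University Press, 2013.
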